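# Private Online Prediction over an Infinite Horizon: Polynomial Mistake Bounds and the Optimal Privacy Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

An online predictor for a class of Littlestone dimension $d$ can run forever and make at most $d$ mistakes. Under joint differential privacy, the known polynomial mistake bounds grow with the length of the stream. The known general bound that does not grow is doubly exponential in $d$ and proportional to $\epsilon^{-2}$. In this paper, we give a jointly $(\epsilon,\delta)$-private predictor that makes $\tilde O(d^{7/2}\epsilon^{-3/2}+d^5\epsilon^{-1})$ expected mistakes on every infinite realizable stream fixed in advance. We also prove that every class with at least three functions requires $\Omega(d\,\epsilon^{-3/2})$ mistakes when $\delta\le\epsilon^2$. The optimal horizon-free mistake bound is therefore polynomial in $d$, and its exponent in $1/\epsilon$ is $3/2$.

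## 1 Introduction

In online prediction, users arrive one at a time. Each submits an instance, receives a predicted label, and then reports the true label. Later predictions depend on earlier users' data and may disclose it. Joint differential privacy limits this disclosure: the predictions sent to everyone else must reveal little about any one user.

A prediction service has no natural end date, so its total number of mistakes should not depend on how long it runs. We call such a bound *horizon-free*. Without privacy, the Littlestone dimension $d$ is a horizon-free bound (Littlestone 1988). With privacy, even a tiny chance of disclosure per round accumulates over an infinite stream.

Kaplan et al. (2023) obtained about $d^2\epsilon^{-2}$ mistakes, multiplied by a polylogarithmic function of the horizon $T$. Sanyal (2026) removed $T$ for streams fixed in advance, with the bound
$$2^{2^{O((d+1)^2)}}\,\epsilon^{-2}\log^2\frac{2}{\epsilon\delta}.$$
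These results leave two questions. Can a horizon-free bound be polynomial in $d$? And what is its correct dependence on $\epsilon$?

**Our contributions.** We answer both questions. Throughout, $L=\ln(2d/(\epsilon\delta))$.

In the section *Private hypothesis lists*, we construct a differentially private list of $O(d^2L)$ hypotheses. With high probability, one of them makes few errors on the entire infinite stream. Each becomes computable once its predecessors have made enough errors. The identities of the hypotheses are private, but the times at which they become available are not.

In the section *Prediction over an infinite horizon*, we hide these times by passing control gradually from each hypothesis to its successors. The resulting predictor is private on all streams. On realizable streams its expected number of mistakes is
$$O\!\left(\frac{d^{7/2}L^{9/2}}{\epsilon^{3/2}}+\frac{d^5L^3}{\epsilon}\right).\tag{1}$$

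In the section *Lower bound*, we show that $\Omega(d\,\epsilon^{-3/2})$ mistakes are necessary for every class with at least three functions. For finite classes, a rate proportional to $1/\epsilon$ is possible if factors of $\log T$ are allowed (Asi et al. 2023). Independence of the horizon thus changes the exponent of $\epsilon$.

## 2 Related Work

Private online *learning* requires the whole sequence of hypotheses to be private. Golowich and Livni (2021) showed that this is possible for all Littlestone classes, and Lyu (2025) reduced the mistake bound to $\tilde O(d^{9.5}\log T)$ for fixed privacy parameters. For small $\delta$, growth with $T$ is unavoidable in that model (Cohen et al. 2024; Sanyal 2026).

Private online *prediction* releases only labels, under the joint privacy notion of Kearns et al. (2014). The predictor of Kaplan et al. (2023) takes a private vote among nonprivate learners and tolerates adaptive adversaries. Cohen et al. (2024) separated prediction from learning. The closest work to ours is Sanyal (2026), who treats all Littlestone classes with no dependence on $T$. We improve its dependence on $d$ and $\epsilon$, at the cost of a larger power of the logarithm.

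Our selection step builds on the irreducibility method of Ghazi et al. (2021) and its refinement by Lyu (2025). From these works we take the idea that nested classes of low-error functions determine a small set of canonical hypotheses. As in Lyu (2025), we sample that set with a sparse form of the exponential mechanism (McSherry and Talwar 2007). We use a covering argument to bound the logarithm of its size by $O(d\log(2d))$. Redrawing a hypothesis only after it has accumulated errors appears in Asi et al. (2023).

We reuse the entire history under geometrically decreasing privacy budgets. This way of keeping the total cost constant is used in continual model release by Watson et al. (2022); see also Cummings et al. (2018). One step of our analysis is a form of amplification by sampling (Kasiviswanathan et al. 2011).

Ramsey's theorem was applied to private learning by Alon et al. (2019). We apply it to arrival times. The variance estimate that follows is a quantitative relative of the theorem of Ryll-Nardzewski (1957) that an infinite random sequence whose law is invariant under deletions is exchangeable.

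## 3 Preliminaries

**Littlestone dimension.** Let $\mathcal C\subseteq\{0,1\}^{\mathcal X}$. Consider a complete binary tree with a point of $\mathcal X$ at each internal node and outgoing edges labeled $0$ and $1$. It is *shattered* if every root-to-leaf path is consistent with a member of $\mathcal C$. The largest depth of a shattered tree is $\operatorname{Ldim}(\mathcal C)$, and $\operatorname{Ldim}(\emptyset)=-1$. We assume $1\le d=\operatorname{Ldim}(\mathcal C)<\infty$. The VC dimension is at most $d$.

For nonempty $V\subseteq\mathcal C$ and $x\in\mathcal X$, at most one label $y$ satisfies $\operatorname{Ldim}\{h\in V:h(x)=y\}=\operatorname{Ldim}(V)$. Let $\operatorname{SOA}_V(x)$ be that label, or $0$ if there is none. For any function $f$ and set $A\subseteq\mathcal X$, write $V[f,A]=\{h\in V:h=f\text{ on }A\}$.

**Definition 1 (Closeness).** We write $Z\approx_{\epsilon,\delta}Z'$ if $\Pr[Z\in F]\le e^\epsilon\Pr[Z'\in F]+\delta$ for every event $F$, and likewise with $Z$ and $Z'$ exchanged.

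For a sequence $b$, $\operatorname{Del}_u(b)$ denotes the sequence with its $u$-th entry removed.

### 3.1 Problem description

A stream $S=((x_t,y_t))_{t\ge1}$ is fixed in advance. In round $t$ the predictor receives $x_t$, outputs $\hat y_t\in\{0,1\}$, and then receives $y_t$. It makes a mistake if $\hat y_t\ne y_t$. The stream is *realizable* if some $h\in\mathcal C$ has $h(x_t)=y_t$ for all $t$.

**Definition 2 (Joint privacy).** A predictor is jointly $(\epsilon,\delta)$-private if, for every $T$ and every two streams that differ only in round $s$, the corresponding outputs satisfy
$$(\hat y_t)_{t\le T,\,t\ne s}\approx_{\epsilon,\delta}(\hat y'_t)_{t\le T,\,t\ne s}.$$

Privacy is required on all streams, and the mistake bound on realizable ones. We take $\epsilon,\delta\in(0,1]$ and place no limit on computation.

### 3.2 Basic approaches and private selection

A natural predictor selects a hypothesis privately, follows it until a noisy error count crosses a threshold, and then selects another. The difficulty is the time of the switch. If noise is added only to the threshold, a switch just after an unknown example reveals that this example was an error. If fresh Laplace noise is added in every round, the threshold must grow like $\log T$ to prevent false alarms.

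We therefore separate the choice of hypotheses from the timing of their use, and begin with the choice. Let $c_0$ be the constant in Lemma A.5. For $0\le r\le d$, set
$$p_r=c_0d+(d+1)(d-r),$$
$$E_r(V)=\{f\in\{0,1\}^{\mathcal X}:\operatorname{Ldim}(V[f,A])\ge r\text{ whenever }|A|\le p_r\}.$$
We have $V\subseteq E_0(V)$. For nonempty $V$, its *rank* $\rho(V)$ is the largest $r$ with $E_r(V)\ne\emptyset$, and its *core* is $E(V)=E_{\rho(V)}(V)$. Put $H=(p_0+1)^d$.

**Theorem 3.1.** Let $\emptyset\ne V\subseteq V'\subseteq\mathcal C$.

- (a) $\rho(V)\le\rho(V')$. If the ranks are equal, then $E(V)\subseteq E(V')$.
- (b) $1\le|E(V)|\le H$.
- (c) If every $h\in V$ errs at most $j$ times on a sequence of examples, then every $f\in E(V)$ errs at most $2j$ times on it.

Our algorithms use parameters $0<2\gamma\le\eta\le1/12$, and
$$\Lambda=\frac{3H}{\gamma},\qquad J=\left\lceil\frac{(d+2)\ln\Lambda}{\eta}\right\rceil,\qquad n=3J+1,\qquad m=\lceil2(d+2)\ln\Lambda\rceil.$$

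> **Algorithm 1: Private selection**
>
> Input: a chain $V_0\subseteq\dots\subseteq V_J\subseteq\mathcal C$.
>
> 1. Give each function $f$ the weight $\omega(f)=\sum_{j:V_j\ne\emptyset}e^{-\eta j}\Lambda^{\rho(V_j)+1}\mathbf 1[f\in E(V_j)]$.
> 2. Give the zero function one additional unit of weight.
> 3. Return a function with probability proportional to its weight.

Two chains are *interleaved* if $V_j\subseteq V'_{j+1}$ and $V'_j\subseteq V_{j+1}$ for all $j<J$.

**Theorem 3.2.** The outputs of Algorithm 1 on interleaved chains are $(3\eta,6\gamma)$-close.

## 4 Private hypothesis lists

When a hypothesis has made many errors, we select its successor using the history up to that point. One example can move that point arbitrarily far, so no single prefix of the stream is safe to use. Instead, each level of the chain uses its own prefix.

Let $\tau(f,k)$ be the round of the $k$-th error of $f$ on $S$, or $\infty$ if there is none.

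> **Algorithm 2: Private hypothesis list**
>
> For $i=0,\dots,m-1$:
>
> 1. For $0\le j\le J$, let $t^i_j=\max_{1\le a\le i}\tau(f_a,n-j)$, with $t^0_j=0$.
> 2. Let $V^i_j$ be the set of $h\in\mathcal C$ with at most $j$ errors in rounds up to $t^i_j$.
> 3. Draw $f_{i+1}$ by Algorithm 1 from the chain $(V^i_j)_j$.

The list is defined in terms of the whole stream. However, $f_{i+1}$ can be drawn as soon as each of $f_1,\dots,f_i$ has made $n$ errors, since all the prefixes in step 1 have then been observed.

**Privacy and Utility Guarantees**

**Theorem 4.1.** Fix any $f_1,\dots,f_i$. On two streams that differ in one round, the resulting draws of $f_{i+1}$ are $(3\eta,6\gamma)$-close.

**Theorem 4.2.** On a realizable stream, with probability at least $1-\gamma$, one of $f_1,\dots,f_m$ makes fewer than $n$ errors in total.

## 5 Prediction over an infinite horizon

### 5.1 Handover algorithm

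A *handover* receives primary predictions $A_t$ and backup predictions $B_t$. It follows the primary at first, and moves to the backup if the primary errs too often. Its clock advances only when $A_t\ne B_t$. Before the move, each such round is a mistake of the output or of the backup. The clock can therefore be bounded in terms of mistakes, with no reference to the horizon.

One user can insert a step into this clock. To hide it, we control the move by a random sequence of bits whose law barely changes when an entry is deleted. Set
$$q=\frac{\eta}{11},\qquad w=\left\lceil\frac{3\ln(1/\gamma)}{q}\right\rceil,\qquad \sigma=\sqrt{8w\ln(2/\gamma)},$$
$$K=1+\sigma\sqrt{2\ln(1/\gamma)},\qquad R=\left\lceil\frac{8\sigma}{q}\ln\frac{16\sigma}{q\gamma}\right\rceil=O\big(\eta^{-3/2}\ln^2(1/\gamma)\big).$$
Draw independent $\xi_k\sim\operatorname{Bernoulli}(q)$ and $\zeta_k\sim\mathcal N(0,\sigma^2)$. The *ramp* $b=(b_k)_{k\ge1}$ is given by
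$$Y_k=\xi_1+\dots+\xi_k+\zeta_k,\qquad b_k=\mathbf 1[Y_k\ge K\text{ or }k>R].$$

Ignoring logarithms, the partial sums rise once every $1/\eta$ steps. Noise of size $\eta^{-1/2}$ hides the position of one rise. Overcoming this noise takes $\eta^{-1/2}$ rises, and hence $\eta^{-3/2}$ steps.

> **Algorithm 3: Handover**
>
> 1. Let $\kappa_j=(8/\eta)\ln(2(j+1)/\gamma)$. Independently draw a ramp $b$, $\nu_0\sim\operatorname{Lap}(2/\eta)$, and $\nu_j\sim\operatorname{Lap}(4/\eta)$ for $j\ge1$. For every $j\ge0$, clip $\nu_j$ to $[-\kappa_j,\kappa_j]$.
> 2. If $A_t=B_t$, output this label. Number the other rounds $j=1,2,\dots$, and call them disagreement rounds.
> 3. After the label of disagreement round $j$ arrives, let $e_j$ be the number of errors of the primary in the first $j$ disagreement rounds. Let $N$ be the first $j$ with $e_j+\nu_j\ge n+2\kappa_j+\nu_0$, or $\infty$ if there is none.
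> 4. In disagreement round $j$, follow the backup if $j>N$ and $b_{j-N}=1$. Otherwise follow the primary.

**Theorem 5.1.** Algorithm 3 has the following properties.

- (a) It outputs $A_t$ whenever the primary has made fewer than $n$ errors before round $t$.
- (b) Over any finite horizon, its mistakes $M$ and the backup's mistakes $M_B$ satisfy $M\le M_B+n+R+1+4\kappa_{M+M_B}$.
- (c) If two sequences of triples $(A_t,B_t,y_t)$ differ only in round $s$, the outputs in the other rounds are $(2\eta,17\gamma)$-close.

### 5.2 Cascade algorithm

A single list may fail, and on an infinite stream this could make the expected number of mistakes infinite. We therefore concatenate independent runs of Algorithm 2, called *epochs*. Every epoch reads the stream from its beginning.

Epoch $\ell\ge1$ has budget $\epsilon_\ell=\epsilon/2^{\ell+1}$, $\delta_\ell=\delta/2^{\ell+1}$, and parameters
$$\gamma_\ell=\left(\frac{\epsilon_\ell\delta_\ell}{2d}\right)^{c_1},\qquad \eta_\ell=\frac{\epsilon_\ell}{12\sqrt{m_\ell\ln(1/\gamma_\ell)}}.$$
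Here $m_\ell$ is the value of $m$ determined by $\gamma_\ell$. Both $m_\ell/\delta_\ell$ and $1/\eta_\ell$ are $O(c_1(2d/(\epsilon_\ell\delta_\ell))^3)$. A large enough absolute constant $c_1$ thus ensures
$$2\gamma_\ell\le\eta_\ell\le1/12,\qquad 18m_\ell\gamma_\ell\le\delta_\ell.\tag{2}$$

Write $f_1,f_2,\dots$ for the concatenated list, and $n(i)$ for the value of $n$ in the epoch of $f_i$. Then $n(i)\to\infty$. Each index $i$ has its own handover, with the parameters of its epoch and independent random coins. These coins are stored and never redrawn.

> **Algorithm 4: Private cascade**
>
> In round $t$, on receiving $x_t$:
>
> 1. Find the least $i_t$ such that $f_{i_t}$ made fewer than $n(i_t)$ errors before round $t$. Draw further list entries as needed.
> 2. Set $z^{i_t}_r=f_{i_t}(x_r)$ for $r\le t$.
> 3. For $i=i_t-1,\dots,1$, run handover $i$ on rounds $1,\dots,t$, with primary $f_i(x_r)$ and backup $z^{i+1}_r$. Call its outputs $z^i_r$.
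> 4. Predict $z^1_t$.

Step 1 uses only past examples, by the observation following Algorithm 2. No step uses $y_t$.

**Example 1.** The cascade follows $f_1$ until $f_1$ has made $n(1)$ errors. It then draws $f_2$ and replays the first handover as though its backup had been present since round 1. By Theorem 5.1(a), the replay agrees with every prediction already made. The time at which $f_2$ was drawn has no effect on the outputs.

**Privacy and Utility Guarantees**

**Theorem 5.2.** Algorithm 4 is jointly $(\epsilon,\delta)$-private.

**Theorem 5.3.** On every infinite realizable stream, the total number of mistakes of Algorithm 4 is bounded by (1), both in expectation and with probability at least $1-\delta$.

## 6 Lower bound

The length of the ramp cannot be reduced beyond logarithmic factors, by any predictor.

**Theorem 6.1.** There is an absolute constant $c>0$ with the following property. Let $|\mathcal C|\ge3$, $\epsilon\le1$ and $\delta\le\epsilon^2$. There is a horizon $T$ such that every jointly $(\epsilon,\delta)$-private predictor makes at least $c\,d\,\epsilon^{-3/2}$ expected mistakes on some realizable stream of length $T$.

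The theorem holds even if the predictor knows $T$ and is private only on realizable streams. Together with Theorem 5.3, it shows that for every fixed Littlestone class with at least three functions, and $\delta=\epsilon^a$ with fixed $a\ge2$, the optimal horizon-free mistake bound is $\tilde\Theta(\epsilon^{-3/2})$.

## 7 Conclusion

Every Littlestone class can be predicted privately forever, with a total number of mistakes polynomial in its dimension. For every such class with at least three functions, the optimal dependence on privacy is $\epsilon^{-3/2}$ up to logarithmic factors.

**Limitations.** The optimal power of $d$ remains open. Our upper bound concerns realizable streams fixed in advance, whereas the horizon-dependent bound of Kaplan et al. (2023) allows adaptive streams and has a smaller power of $d$. Our algorithm stores the history and is not computationally efficient. The horizon in the lower bound is a Ramsey number, and we do not determine the optimal rate at intermediate horizons.

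## Appendix A: Proofs

### A.1 Relevant results

The first four lemmas are standard; see Dwork and Roth (2014).

**Lemma A.1 (Closeness).** Closeness is preserved by post-processing and by common mixtures. Suppose $Z\approx_{\epsilon,\delta}Z'$.

- If $0\le\varphi\le a$, then $\mathbb E\varphi(Z)\le e^\epsilon\mathbb E\varphi(Z')+a\delta$.
- Altering each variable on an event of probability at most $\gamma$ increases $\delta$ by at most $(1+e^\epsilon)\gamma$.
- If $Z'\approx_{\epsilon,\delta'}Z''$, then $Z\approx_{2\epsilon,\delta''}Z''$ with $\delta''=\max(\delta+e^\epsilon\delta',\,\delta'+e^\epsilon\delta)$.

The endpoints of a chain of $g$ steps, each $(\epsilon,\delta)$-close, are $(g\epsilon,ge^{g\epsilon}\delta)$-close.

**Lemma A.2 (Composition).** Suppose two processes have $m$ steps and, given any common history, their next outputs are $(\epsilon_i,\delta_i)$-close. Then the full outputs are $(\sum\epsilon_i,\sum\delta_i)$-close. If every step has parameters $(\epsilon_0,\delta_0)$ with $\epsilon_0\le1$, then for every $\gamma\in(0,1)$ the full outputs are also
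$$\left(\epsilon_0\sqrt{2m\ln(1/\gamma)}+2m\epsilon_0^2,\; m\delta_0+\gamma\right)\text{-close}.$$

**Lemma A.3 (Gaussian mechanism).** Two vectors at Euclidean distance at most $\Delta$ become $(1/2,\gamma)$-close after independent $\mathcal N(0,8\Delta^2\ln(2/\gamma))$ noise is added to each coordinate.

**Lemma A.4 (AboveThreshold).** Let $\nu_0\sim\operatorname{Lap}(2/\eta)$ and $\nu_j\sim\operatorname{Lap}(4/\eta)$, $j\ge1$, be independent. If $|a_j-a'_j|\le1$ for all $j$, then
$$\inf\{j:a_j+\nu_j\ge\nu_0\}\approx_{\eta,0}\inf\{j:a'_j+\nu_j\ge\nu_0\}.$$

**Lemma A.5 (Nets; Blumer et al. 1989).** There is an absolute integer $c_0\ge1$ with the following property. For every set system of VC dimension at most $d$ on a finite ground set, some set of at most $c_0d$ elements meets every member that contains more than half of the ground set.

### A.2 Proof of Theorem 3.1

Part (a) holds because $E_r(V)\subseteq E_r(V')$ for every $r$.

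For (b), the core is nonempty by definition. We build a tree with few leaves and show that each leaf accounts for at most one member of the core. Let $r=\rho(V)$. The nodes are subclasses of $V$, the root is $V$, and a node of dimension at most $r$ is a leaf.

Consider a node $U$ with $\operatorname{Ldim}(U)>r$, so that $r<d$. Let $g=\operatorname{SOA}_U$. Since $E_{r+1}(V)=\emptyset$, there is a set $A$ with $|A|\le p_{r+1}$ and $\operatorname{Ldim}(V[g,A])\le r$. The children of $U$ are:

- the class $U[g,A]$, which is a leaf;
- for each $a\in A$, the class $\{h\in U:h(a)\ne g(a)\}$, whose dimension is smaller than that of $U$.

The tree has depth at most $d$, and so has at most $(p_0+1)^d=H$ leaves.

Route $f\in E(V)$ down the tree. Take the first child if $f=g$ on $A$. Otherwise take the child of some $a$ with $f(a)\ne g(a)$. The first kind of step ends the path, and the second adds one constraint. The leaf reached is therefore $U=V[f,A_f]$ with $|A_f|\le d+p_{r+1}=p_r-1$. If $r=d$, the root is the leaf and $A_f=\emptyset$.

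Since $f\in E_r(V)$, every $x$ satisfies $\operatorname{Ldim}(U[f,\{x\}])\ge r\ge\operatorname{Ldim}(U)$. Hence $f=\operatorname{SOA}_U$, which proves (b).

For (c), suppose $f\in E(V)$ errs on some $2j+1$ of the examples. Each $h\in V$ is correct on more than half of these. The sets of examples on which members of $V$ are correct form a system of VC dimension at most $d$. By Lemma A.5, there is a set $A$ of at most $c_0d\le p_r$ points on which every $h\in V$ differs from $f$ somewhere. Thus $V[f,A]=\emptyset$, contradicting $f\in E_r(V)$. ∎

### A.3 Proof of Theorem 3.2

We match level $j$ of one chain with level $j+1$ of the other and bound the unmatched weight. Let $\bar\omega,\bar\omega'$ be the weights including the additional unit, and let $Z,Z'\ge1$ be their totals. By Theorem 3.1(a), each nonempty level $j$ of the first chain is of one of three kinds.

1. $j<J$ and $\rho(V_j)=\rho(V'_{j+1})$. Then $E(V_j)\subseteq E(V'_{j+1})$. Each term of this level is $e^\eta$ times the corresponding term of $\bar\omega'$.
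2. $j<J$ and $\rho(V_j)<\rho(V'_{j+1})$. By Theorem 3.1(b), this level weighs at most $e^\eta H/\Lambda\le\gamma$ times as much as level $j+1$ of the second chain. All such levels together weigh at most $\gamma Z'$.
3. $j=J$. This level weighs at most $e^{-\eta J}H\Lambda^{d+1}\le H/\Lambda\le\gamma Z'$.

Therefore every set $F$ of functions satisfies
$$\bar\omega(F)\le e^\eta\bar\omega'(F)+2\gamma Z'.$$
Exchanging the chains and taking $F$ to be all functions gives $Z'\le(e^\eta+2\gamma)Z\le e^{2\eta}Z$. Hence
$$\frac{\bar\omega(F)}{Z}\le e^{3\eta}\frac{\bar\omega'(F)}{Z'}+2e^{2\eta}\gamma\le e^{3\eta}\frac{\bar\omega'(F)}{Z'}+6\gamma.$$
The reverse inequality is symmetric. ∎

### A.4 Proof of Theorem 4.1

It suffices to show that the two streams give interleaved chains. We omit the superscript $i$, and use primes for the second stream. As $j$ increases, the prefix shortens and the error allowance grows, so $(V_j)_j$ is a chain.

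Changing one example changes every error count by at most one. Thus $\tau'(f,k-1)\le\tau(f,k)$, and so $t'_{j+1}\le t_j$. This includes the case of infinite times.

A function in $V_j$ makes at most $j+1$ errors on the second stream up to $t_j$, and hence also up to $t'_{j+1}$. So $V_j\subseteq V'_{j+1}$. The other inclusion is symmetric, and Theorem 3.2 applies. ∎

### A.5 Proof of Theorem 4.2

The idea is that a random hypothesis lasts at least as long as half of the weight, on average. When it fails, that weight disappears.

Let $\omega_i$ be the weight function of the chain $(V^i_j)_j$, excluding the additional unit, and let $W_i$ be its total. Define these for $i=m$ as well. The target function belongs to every $V^i_j$, so $W_i\ge\Lambda$. Also
$$W_0\le\frac{H\Lambda^{d+1}}{1-e^{-\eta}}\le\frac{2H}{\eta}\Lambda^{d+1}\le\Lambda^{d+2}.$$

Write $D(f)=\tau(f,2J+1)$. Let $G_i$ be the event that each of $f_1,\dots,f_i$ makes at least $n$ errors on the stream. On $G_{i+1}$, the time $D(f_{i+1})$ is finite. Since $n-j\ge2J+1$, we have $t^{i+1}_j\ge D(f_{i+1})$ for every $j$. By Theorem 3.1(c), every $g\in E(V^{i+1}_j)$ then satisfies $D(g)>D(f_{i+1})$.

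We have $V^{i+1}_j\subseteq V^i_j$. If the rank of level $j$ is unchanged, its new core is a subset of its old core, with the same weight per member. If the rank drops, the weight of the level is multiplied by at most $H/\Lambda$. Thus, on $G_{i+1}$,
$$W_{i+1}\le\sum_{g:\,D(g)>D(f_{i+1})}\omega_i(g)+\frac H\Lambda W_i.$$

Condition on $f_1,\dots,f_i$. The next draw comes from the additional unit with probability at most $1/\Lambda$. Otherwise it has law $\omega_i/W_i$. The stream is fixed, so $D$ is a fixed function, and two independent draws $f,g$ from this law satisfy $\Pr[D(g)>D(f)]\le1/2$. Therefore
$$\mathbb E[W_{i+1}\mathbf 1_{G_{i+1}}]\le\left(\frac12+\frac{1+H}{\Lambda}\right)\mathbb E[W_i\mathbf 1_{G_i}]\le e^{-1/2}\,\mathbb E[W_i\mathbf 1_{G_i}].$$
It follows that $\Lambda\Pr[G_m]\le e^{-m/2}\Lambda^{d+2}\le1$. Hence $\Pr[G_m]\le1/\Lambda\le\gamma$. ∎

### A.6 Proof of Theorem 5.1

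The main step is to show that the ramp hides a deletion. Write $0^Nb$ for the ramp preceded by $N$ zeros.

**Lemma A.6.** For all fixed $N\in\{1,2,\dots,\infty\}$ and $u\ge1$,
$$\operatorname{Del}_u(0^Nb)\approx_{\eta,7\gamma}0^Nb.$$

*Proof.* We first consider the real sequence $Y$. Let $P$ be its law, and let $P^+$ be the law of $(Y_k+\mathbf 1[k\ge u])_k$. Deleting entry $u$ adds one independent $\operatorname{Bernoulli}(q)$ increment to all subsequent entries. So $\operatorname{Del}_u(Y)$ has law $(1-q)P+qP^+$.

To compare $P^+$ with $P$, we move the extra increment to a random nearby position. Choose $v$ uniformly among the positions in the window $\{u,\dots,u+w-1\}$ with $\xi_v=0$. Take $v=u$ if there is no such position. Let $Q$ be the law of $(Y_k+\mathbf 1[k\ge v])_k$.

Given $\xi$ and $v$, the means of the two shifted sequences are at distance at most $\sqrt w$. Lemma A.3 gives
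$$P^+(F)\le2Q(F)+\gamma\quad\text{for every event }F.$$

By the Chernoff bound, the window of $\xi$ contains fewer than $2qw$ ones, except with probability $e^{-qw/3}\le\gamma$. Outside this exception, the sequence defining $Q$ is obtained by changing $\xi_v$ from $0$ to $1$. The window then has $a\le3qw\le w/2$ ones. A given pattern with $a$ ones arises in this way with probability at most
$$\frac{a\,q^{a-1}(1-q)^{w-a+1}}{w-a+1}\le6\,q^a(1-q)^{w-a}.$$
All other variables keep their laws. Thus $Q(F)\le6P(F)+\gamma$, and $P^+(F)\le12P(F)+3\gamma$. We obtain
$$(1-q)P(F)\le\Pr[\operatorname{Del}_u(Y)\in F]\le(1+11q)P(F)+3q\gamma.$$
In particular, $\operatorname{Del}_u(Y)\approx_{\eta,\gamma}Y$. The same holds for the bits $b^\circ_k=\mathbf 1[Y_k\ge K]$.

Next we control the two ends of the ramp. The Gaussian tail bound gives $\Pr[b^\circ_1=1]\le\gamma$. For $k>R$ we have $kq\ge4K\ge4\sigma\ge4$, so
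$$\begin{aligned}\Pr[Y_k<K]&\le\Pr[\xi_1+\dots+\xi_k\le kq/2]+\Pr[\zeta_k\le-kq/4]\\&\le e^{-kq/8}+e^{-(kq)^2/(32\sigma^2)}\le2e^{-kq/(8\sigma)}.\end{aligned}$$
The sum over $k>R$ is at most $(16\sigma/q)e^{-Rq/(8\sigma)}\le\gamma$. So, except with probability $2\gamma$, we have $b=b^\circ$ and $b_1=0$.

On this event, for finite $N$,
$$\operatorname{Del}_u(0^Nb)=0^N\operatorname{Del}_{\max(1,u-N)}(b^\circ),\qquad 0^Nb=0^Nb^\circ.$$
Lemma A.1 gives closeness with additive term $\gamma+2\gamma(1+e^\eta)\le7\gamma$. The case $N=\infty$ is trivial. ∎

We now prove the three parts of the theorem.

**(a)** By clipping, $|\nu_j-\nu_0|\le2\kappa_j$. The test in step 3 can therefore succeed only when $e_j\ge n$.

**(b)** The output errs while the backup is correct only in disagreement rounds in which it follows the primary. At most $R$ such rounds come after disagreement round $N$.

Let $j$ be the smaller of $N$ and the number of disagreement rounds in the horizon. If $j\ge2$, the test failed at $j-1$. In all cases, then, $e_j\le n+4\kappa_j+1$. In each of the first $j$ disagreement rounds, either the output or the backup errs. Hence $j\le M+M_B$, and (b) follows.

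**(c)** The outputs are causal, so we may append to both inputs the same infinite sequence of disagreement rounds. The choices made in disagreement rounds then form the sequence $0^Nb$.

Changing round $s$ inserts, deletes or alters at most one disagreement round. Consequently $|e_j-e'_j|\le1$ for all $j$. The probability that any noise variable is clipped is at most $\sum_{j\ge0}(\gamma/(2(j+1)))^2\le\gamma$. Lemmas A.4 and A.1 give $N\approx_{\eta,3\gamma}N'$. Since the ramp is independent of these indices,
$$0^Nb\approx_{\eta,3\gamma}0^{N'}b.$$

If $s$ is a disagreement round in both inputs or in neither, (c) follows by post-processing. Otherwise, suppose it is the $u$-th disagreement round of the first input only. The outputs outside round $s$ are then the same function of $\operatorname{Del}_u(0^Nb)$ and of $0^{N'}b$, respectively. Apply Lemma A.6 conditionally on $N$, followed by the last display. By Lemma A.1, the outputs are $(2\eta,17\gamma)$-close. ∎

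### A.7 Proof of Theorem 5.2

We rewrite the algorithm so that the list is drawn before the first round, and then apply composition.

Fix $T$ and an index $I^*$ with $n(I^*)\ge T$. Draw $f_1,\dots,f_{I^*}$ from the whole stream. Set $z^{I^*}_t=f_{I^*}(x_t)$ for $t\le T$, and run handovers $I^*-1,\dots,1$ to obtain $z^{I^*-1},\dots,z^1$. Call this the *offline process*.

Give the offline process and Algorithm 4 the same coins. Every hypothesis drawn by Algorithm 4 equals its offline counterpart, because its chain depends only on rounds already observed. For $t\le T$ we have $i_t\le I^*$. By Theorem 5.1(a), the offline sequence $z^{i_t}$ follows $f_{i_t}$ through round $t$. Handovers are causal, so both processes output the same $z^1_t$.

Now take two streams that differ in round $s$. In the offline process, reveal the hypotheses in order. Then reveal the vectors $(z^i_t)_{t\le T,\,t\ne s}$ in decreasing order of $i$. The vector for $I^*$ is determined by the list.

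By Theorem 4.1, each hypothesis in epoch $\ell$ costs $(3\eta_\ell,6\gamma_\ell)$. When the vector for $i<I^*$ is revealed, the history fixes every input of handover $i$ outside round $s$. The coins of this handover are independent of the history and of its input in round $s$. Under either stream, the conditional law of the vector is therefore a mixture over that one input. Any two components of these mixtures are $(2\eta_\ell,17\gamma_\ell)$-close by Theorem 5.1(c), and so are the mixtures.

Epoch $\ell$ thus contributes two consecutive blocks of steps, one of hypotheses and one of handovers. Each block has at most $m_\ell$ steps of cost at most $(3\eta_\ell,17\gamma_\ell)$. By Lemma A.2 and (2), each block costs at most $(\epsilon_\ell,\delta_\ell)$, since
$$3\eta_\ell\sqrt{2m_\ell\ln(1/\gamma_\ell)}+18m_\ell\eta_\ell^2\le\epsilon_\ell,\qquad(17m_\ell+1)\gamma_\ell\le\delta_\ell.$$
The total cost is at most $2\sum_\ell(\epsilon_\ell,\delta_\ell)=(\epsilon,\delta)$. ∎

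### A.8 Proof of Theorem 5.3

We start from the first good hypothesis and add the cost of each handover before it.

Let $I$ be the first index such that $f_I$ makes fewer than $n(I)$ errors on the infinite stream, and let $\ell$ be its epoch. The epochs are independent. By Theorem 4.2,
$$\Pr[\ell>k]\le\gamma_1^k,\qquad\text{where }\gamma_1\le\delta/18.\tag{3}$$
Below, $n,R,\eta,\gamma,m$ denote the parameters of epoch $\ell$. The quantities $n,R,1/\eta,1/\gamma,m$ do not decrease from one epoch to the next, so $I\le\ell m$.

Fix $T$ and consider the offline process with $I^*\ge I$. Let $M_i$ be the number of mistakes of $z^i$ through round $T$, and let $M=\max_{i\le I}M_i$. Theorem 5.1(a) gives $M_I<n$. Summing Theorem 5.1(b) along the cascade gives
$$M\le I\left(n+R+1+\frac{32}{\eta}\ln\frac{4M+2}{\gamma}\right).$$
Apply $\ln x\le x/a+\ln a$ with $x=4M+2$ and $a=256I/\eta$, and move $M/2$ to the left. This yields
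$$M=O\!\left(I\Big(n+R+\frac1\eta\ln\frac{I}{\eta\gamma}\Big)\right).\tag{4}$$
The right side does not depend on $T$, so it bounds the mistakes on the whole stream.

Put $L_\ell=\ln(2d/(\epsilon_\ell\delta_\ell))=O(\ell L)$. Since $\ln H=O(d\ln(2d))$ and $\ln(1/\gamma)=O(L_\ell)$,
$$m=O(d^2L_\ell),\quad \frac1\eta=O\!\left(\frac{dL_\ell}{\epsilon_\ell}\right),\quad n=O\!\left(\frac{d^3L_\ell^2}{\epsilon_\ell}\right),\quad R=O\!\left(\frac{d^{3/2}L_\ell^{7/2}}{\epsilon_\ell^{3/2}}\right).$$
Also $\ln(I/(\eta\gamma))=O(L_\ell)$. Substituting into (4), and using $\ell^{11/2}2^{3\ell/2}=O(4^\ell)$, we get
$$M=O(4^\ell)\left(\frac{d^{7/2}L^{9/2}}{\epsilon^{3/2}}+\frac{d^5L^3}{\epsilon}\right).$$
By (3), $\ell=1$ with probability at least $1-\delta$, and $\mathbb E[4^\ell]=O(1)$. ∎

### A.9 Proof of Theorem 6.1

We place copies of one informative example among copies of an uninformative one. Ramsey's theorem makes their arrival times irrelevant. Privacy then forces the probability of a mistake to fall slowly.

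**Step 1: Reduction to one segment.** Suppose $d\ge2$. Take a shattered tree of depth $d$ with root $x_0$, and call $(x_0,0)$ the *filler* example. The functions consistent with the filler shatter a tree of depth $d-1$.

If $d=1$, take three distinct functions and any point $x_0$. Two of them agree at $x_0$. Use $x_0$ with their common label as the filler. These two functions shatter a tree of depth $1$. In both cases we have a tree of depth at least $d/2$, shattered by functions consistent with the filler.

We prove the following claim. There is a length $T_0$, depending only on $\epsilon$, such that after any fixed prefix and for any point $x$, there is a label $y$ and a segment of length $T_0$, consisting of fillers and copies of $(x,y)$, on which the expected number of mistakes is $\Omega(\epsilon^{-3/2})$.

The theorem follows by applying the claim at the root of the tree, moving to the child labeled $y$, and repeating. The resulting stream is deterministic and realizable. Later segments do not affect earlier predictions, so the expected mistakes add. Streams compared below can be padded with fillers to the full length, and they are all realizable.

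**Step 2: Invariance under deletion.** Let $N=\lceil2\epsilon^{-3/2}\rceil$. Given a set of $N$ positions in the segment and a label $y$, place $(x,y)$ at these positions and the filler elsewhere. Record the joint law of the $N$ mistake indicators at the chosen positions.

Color each set of $N$ positions by its two laws, one for each label. Round the laws so that equal colors imply total variation distance at most $\epsilon^2/3$ for each label. The number of colors depends only on $\epsilon$. By Ramsey's theorem, for large enough $T_0$ there are positions $t_1<\dots<t_{N+1}$ all of whose $N$-element subsets have the same color.

Place $(x,y)$ at all these positions, and let $b=(b_1,\dots,b_{N+1})$ now denote the mistake indicators. Put $\mu_i=\mathbb E b_i$. The prediction at $t_1$ does not depend on $y$, so we can choose $y$ with $\mu_1\ge1/2$. This proves the claim if $\epsilon>1/400$. Assume from now on that $\epsilon\le1/400$.

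Replace the example at $t_u$ by the filler. By privacy, $\operatorname{Del}_u(b)$ is $(\epsilon,\delta)$-close to the vector of indicators at the remaining positions. By the coloring and causality, that vector is within total variation distance $\epsilon^2/3$ of $(b_1,\dots,b_N)$. Hence, with $\delta'=2\epsilon^2$,
$$\operatorname{Del}_u(b)\approx_{\epsilon,\delta'}(b_1,\dots,b_N)\qquad\text{for all }u\le N+1.\tag{5}$$

Let $i_1<\dots<i_k$, and let $g=i_k-k$ be the number of skipped positions. Applying (5) at a skipped position lowers all later indices by one. After $g$ applications,
$$(b_{i_1},\dots,b_{i_k})\approx_{g\epsilon,\;ge^{g\epsilon}\delta'}(b_1,\dots,b_k).\tag{6}$$
The same argument applies to every suffix of $b$.

**Step 3: Adjacent blocks have similar sums.** In this proof, let $w$ be the power of two with $1/(2\epsilon)<w\le1/\epsilon$. Fix $j\ge0$ with $j+2w\le N$. For each power of two $v\le w$, define
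$$Q_v=\mathbb E\Big(\sum_{i=v+1}^{2v}b_{j+i}-\sum_{i=1}^{v}b_{j+i}\Big)^2.$$
Clearly $Q_1\le1$. For $v\le w/2$, let $U_1,\dots,U_4$ be the sums of the first four blocks of length $v$ after position $j$. Expanding the squares gives
$$(U_3+U_4-U_1-U_2)^2=\sum_{a\in\{1,2\}}\sum_{a'\in\{3,4\}}(U_{a'}-U_a)^2-(U_2-U_1)^2-(U_4-U_3)^2.$$

Each pair of blocks skips at most $2v$ positions of the suffix, and its squared difference is at most $v^2$. Put $\theta=2v\epsilon\le1$. By (6) and Lemma A.1, each of the six squared differences has expectation in
$$\big[e^{-\theta}Q_v-6v^3\delta',\;\;e^{\theta}Q_v+6v^3\delta'\big].$$
Since $2e^\theta-e^{-\theta}\le e^{3\theta}$, it follows that
$$\frac{Q_{2v}}{2v}\le e^{6v\epsilon}\,\frac{Q_v}{v}+18v^2\delta'.$$
Iterating over $v=1,2,4,\dots,w/2$ gives
$$Q_w\le e^{6w\epsilon}(1+6w^2\delta')\,w\le13e^6w.\tag{7}$$

**Step 4: The mistake probability falls slowly.** Let
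$$D=\sum_{i=w+1}^{2w}b_{j+i}-\sum_{i=1}^{w}b_{j+i}.$$
The same statistic, evaluated on $\operatorname{Del}_{j+w+1}(b)$, is
$$D'=D+b_{j+2w+1}-b_{j+w+1}.$$
Both lie in $[-w,w]$. Apply (5) separately to their positive and negative parts, and then use (7):
$$\mathbb E D-\mathbb E D'\le(e^\epsilon-1)\,\mathbb E|D|+2w\delta'\le2\epsilon\sqrt{13e^6w}+4\epsilon\le C\sqrt\epsilon,$$
where $C\ge1$ is an absolute constant. Therefore
$$\mu_{i+w}\ge\mu_i-C\sqrt\epsilon\qquad\text{for }w<i\le N-w+1.$$

For $i\le2w$, applying (6) to the single index $i$ gives
$$\mu_i\ge e^{-2}\mu_1-2w\delta'\ge\tfrac12e^{-2}-4\epsilon\ge\tfrac1{20}.$$
Combining the last two displays, $\mu_i\ge1/40$ for every
$$i\le\max\left\{2w,\;\frac{w}{40C\sqrt\epsilon}\right\}.$$
This range is contained in $\{1,\dots,N\}$ and has $\Omega(\epsilon^{-3/2})$ elements. The segment thus causes $\Omega(\epsilon^{-3/2})$ expected mistakes, which proves the claim and the theorem. ∎
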